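# Score-based generative models learn tilted Gaussians at a dimension-free rate: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole and Lu (2024) showed that a score-based generative model (SGM) trained by empirical score matching attains a dimension-independent rate in total variation, provided the log-density of the target relative to the Gaussian is locally close to a ReLU network of controlled path norm. We give a short proof of this theorem for the same estimator. The key observation is that if the log-relative density is a bounded network, then the score at every time is *exactly* an infinite-width network with three more layers. Only one approximation is then needed, at time zero, and the chain rule for relative entropy carries it to all later times. The proof also removes the lower growth condition on the density, and gives a sample size polynomial in the dimension for targets of bounded Barron norm.

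## 1 Introduction

An SGM learns the score of noised data and uses it to run the noising process backwards (Song et al., 2021). Over classical smoothness classes, its rate of convergence deteriorates with the dimension $d$. Cole and Lu (2024), cited below as [CL], found a family for which it does not. They consider tilts of the standard Gaussian measure $\gamma$,
$$p_0(dx)=Ae^{f(x)}\gamma(dx),$$
where $A$ is a normalizing constant and $f$ can be approximated on balls by networks of moderate path norm.

The difficulty is to pass from a network for $f$ to a network for the score, which involves a ratio of two Gaussian integrals. In [CL] each integral is truncated and discretized by a chaining argument. Networks for multiplication and division are then constructed, and the errors are tracked through the ratio and into the tails.

We avoid these steps by moving the weight in the numerator into the denominator. For a bounded function $g$ and constants $a,\sigma$,
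$$\frac{\int u\,e^{g(ax+\sigma u)}\gamma(du)}{\int e^{g(ax+\sigma v)}\gamma(dv)}=\int u\left(\int e^{g(ax+\sigma v)-g(ax+\sigma u)}\gamma(dv)\right)^{-1}\gamma(du).\tag{1}$$
As a function of $x$, the right side is built from $g$ by linear operations and two functions of *one* variable, $e^z$ and $1/z$. Each of these functions costs one layer. The integrals cost no layer and produce no error, because path-norm balls are convex and do not restrict the width.

### 1.1 Our contributions

1. We show that the score of a Gaussian tilted by a bounded network lies in the closure of the hypothesis class of [CL]. The approximation error is then controlled by one relative entropy at time zero.
2. We deduce the main theorem of [CL], their Proposition 3, from a non-asymptotic bound. The remaining steps use only textbook inequalities. They need no truncated risks and no external convergence theorem for the sampler.
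3. We address two questions raised in [CL]. The log-density may decay faster than any quadratic, and for bounded Barron norm all prefactors are polynomial in $d$.

### 1.2 Related work

The theorem, the estimator and the division into approximation, generalization and sampling errors are due to [CL]. We know of no other proof of their theorem. Other guarantees assume smoothness (Oko et al., 2023; Fu and Lee, 2025), latent low dimension (Boffi et al., 2024) or a factorized density (Fan et al., 2025). Liu et al. (2026) obtain faster rates with shallow networks, but require about $d/2$ derivatives of the density.

Several of our steps adapt known ideas. The rewriting in (1) is a familiar way to evaluate a softmax. Averages and closures of networks go back to Barron (1993) and E and Wojtowytsch (2020), and layer-by-layer Rademacher bounds appear in Neyshabur et al. (2015). Stability of the score under a change of the data distribution was studied by Lee et al. (2023, Section 6) and Aghapour and Bayraktar (2026). Our version uses the transportation argument of Bobkov and Götze (1999).

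For the sampler we adapt the discrete-time argument of Reeves and Pfister (2025), and obtain a Fisher-information bound of the type proved by Conforti et al. (2023). For early stopping we use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986); see also Ledoux (1994).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, and $z^+=\max(z,0)$. To *clip* a number to an interval is to replace it by the nearest point of that interval. The letter $C$ denotes universal constants. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $p_0$ and on parameters declared fixed.

## 2 Background

### 2.1 A primer on SGMs

For $t>0$ put $a=e^{-t}$ and $\sigma=\sqrt{1-a^2}$. The Ornstein–Uhlenbeck process started from $X_0\sim p_0$ satisfies $X_t=aX_0+\sigma\xi$, where $\xi\sim\gamma$ is independent of $X_0$. Let $p_t$ be its density. Differentiating the Gaussian kernel gives Tweedie's formula,
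$$\nabla\log p_t(x)=-\sigma^{-1}\,\mathbb E[\xi\mid X_t=x].\tag{2}$$

**Loss function.** Given independent samples $X^1,\dots,X^N\sim p_0$, with $N\ge2$, define
$$\ell_t(s,x)=\mathbb E_\xi\|s(ax+\sigma\xi)+\xi/\sigma\|^2,\qquad \mathcal R_t(s)=\mathbb E\,\ell_t(s,X_0),\qquad \widehat{\mathcal R}_t(s)=\frac1N\sum_{i=1}^N\ell_t(s,X^i).$$
By (2), $\mathcal R_t(s)$ differs by a constant from the score error
$$\mathcal E_t(s)=\mathbb E\|s(X_t)-\nabla\log p_t(X_t)\|^2.$$

**Sampler.** Fix times $0<t_0<\dots<t_M=T$ with steps $h_k=t_k-t_{k-1}\le\kappa$, and score estimates $s_k$ at the times $t_k$. The exponential integrator solves $dY=(Y+2s)\,dt+\sqrt2\,dB$ with the score $s$ frozen during each step. That is, it draws $Y_M\sim\gamma$ and sets
$$Y_{k-1}=e^{h_k}Y_k+2(e^{h_k}-1)s_k(Y_k)+\sqrt{e^{2h_k}-1}\;\xi_k,\tag{3}$$
with independent $\xi_k\sim\gamma$. We write $\widehat p$ for the law of $Y_0$.

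### 2.2 Neural networks

We use the path norm of [CL]. A *block* is a map with components $\sum_i\lambda_{ij}(w_i\cdot x+b_i)^+$, and its norm is $\max_j\sum_i|\lambda_{ij}|(\|w_i\|_1+|b_i|)$. A network of depth $L$ is a composition of $L$ blocks. Its *path norm* is the infimum, over such representations, of the product of the block norms. The path norm bounds the Lipschitz constant with respect to $\|\cdot\|_\infty$.

The hypothesis class of [CL] consists of the fields
$$s_\phi(x)=\sigma^{-2}\big(-x+a\phi(x)\big),$$
where $\phi:\mathbb R^d\to\mathbb R^d$ has depth $L$, path norm at most $K$, and $\|\phi(0)\|\le K$. Let $\mathcal S_t(L,K)$ be its closure under locally uniform convergence, and let $\widehat s_t$ be any minimizer of $\widehat{\mathcal R}_t$ over $\mathcal S_t(L,K)$.

Such a minimizer exists by the Arzelà–Ascoli theorem, since the risks are continuous by dominated convergence. Every minimizer over the original class is also a minimizer over the closure, so our results apply to it.

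Similarly, let $\mathcal C_L(K)$ be the closure of the set of scalar networks of depth $L$ and path norm at most $K$. We use the following rules, which are checked in Appendix F.

**Lemma 1.**

1. *(Averages.)* If $\psi\in\mathcal C_L(K)$, then $\lambda\psi\in\mathcal C_L(|\lambda|K)$. If $\psi_u\in\mathcal C_L(K_u)$ is a measurable family, and $K_u$ and $\psi_u(0)$ are integrable for a probability measure $\mu$, then $\int\psi_u\,d\mu\in\mathcal C_L(\int K_u\,d\mu)$.
2. *(Shifts.)* If $\psi\in\mathcal C_L(K)$ and $|a|\le1$, then $\psi(a\,\cdot+v)\in\mathcal C_L((1+\|v\|)K)$.
3. *(Functions of one variable.)* Let $\psi\in\mathcal C_L(K)$. Clipping $\psi$ to a compact interval gives a member of $\mathcal C_{L+1}(2K)$. If $\psi$ takes values in a compact interval on which $F$ is monotone, convex and $\Lambda$-Lipschitz, then $F\circ\psi\in\mathcal C_{L+1}(2\Lambda K)$.
4. *(Padding and stacking.)* We have $\mathcal C_L(K)\subset\mathcal C_{L'}(2K)$ for $L'\ge L$, and each coordinate $x_j$ lies in $\mathcal C_L(2)$. If all components of $\phi$ lie in $\mathcal C_L(K)$ and $\|\phi(0)\|<K$, then $s_\phi\in\mathcal S_t(L,K)$.

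## 3 Problem and main results

The following assumptions are those of [CL], without their bound on $A$.

**Assumption 1.** The function $f$ is $C^1$, and its gradient grows at most polynomially. There are $r_f,\alpha,\beta>0$ such that $-\alpha\|x\|^2\le f(x)\le\beta\|x\|^2$ for $\|x\|\ge r_f$, and $c:=4(\alpha+\beta)/(1-\beta)$ lies in $(0,1)$.

**Assumption 2.** For all $R,\zeta>0$ there is a network of depth $L_f$ and path norm $\eta(R,\zeta)$ which is within $R\zeta$ of $f$ on $B_R$.

Of the condition on $c$ we use only that $\alpha\le\frac14$, $\beta\le\frac15$ and $\alpha+\beta\le c/4$. The variant with denominator $1-2\beta$, used in the appendix of [CL], is therefore covered too.

Put $I=\mathbb E\|\nabla f(X_0)\|^2$, and choose $S\ge1$ such that $\|X_{0,j}\|_{L^r}\le S\sqrt r$ for all coordinates $j$ and all $r\ge1$. Both are finite under Assumption 1.

### 3.1 General results

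Propositions 1–3 require only that $f$ be locally Lipschitz and that $I,S<\infty$. Take any $\psi\in\mathcal C_{L_f}(\eta)$, and clip it to an interval of length $\omega$ to obtain a function $g$. Define the surrogate target $q$ and its error $D$ by
$$q\propto e^g\gamma,\qquad D=\mathrm{KL}(p_0\,\|\,q).$$
Let $q_t$ be the density of the forward process started from $q$. Assume throughout that
$$L\ge L_f+3,\qquad K\ge64\sqrt d\,e^{3\omega}(1+\eta).\tag{4}$$

**Proposition 1 (Approximation error).** *For every $t>0$, we have $\nabla\log q_t\in\mathcal S_t(L,K)$ and*
$$\mathcal E_t(\nabla\log q_t)\le\frac{C(1+\omega)D}{e^{2t}-1}.$$

The statistical error is measured by
$$G=2^LdS^2K^2\sqrt{r^3/N},\qquad r=2+\log(dN/\delta),$$
where $\delta\in(0,1)$ is the failure probability.

**Proposition 2 (Generalization error).** *For every $t>0$, with probability at least $1-\delta$,*
$$\mathcal E_t(\widehat s_t)\le\frac{C(1+\omega)D}{e^{2t}-1}+\frac{CG}{t^2}.$$

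**Proposition 3 (Distribution estimation error).** *Let $t_0\le\frac12$, $T\ge1$ and $\kappa\le1$, and run (3) with $s_k=\widehat s_{t_k}$. With probability at least $1-\delta$,*
$$\mathrm{TV}(p_{t_0},\widehat p)^2\le C\Big[dS^2e^{-2T}+\kappa(I+dT)+(1+\omega)D\log\frac1{t_0}+\frac G{t_0}\Big].\tag{5}$$
*Moreover, $\mathrm{TV}(p_0,p_{t_0})$ is at most $\sqrt{t_0I}$, and is $o(\sqrt{t_0})$ as $t_0\to0$.*

The two assumptions serve to make $D$ small.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $R\ge r_f$ be so large that $f(B_{r_f})\subset[-\alpha R^2,\beta R^2]$, and let $R\zeta\le1$. Clip the network of Assumption 2 to this interval. Then $\omega=(\alpha+\beta)R^2$ and*
$$D\le R^2\zeta^2+10A\,6^{d/2}e^{-R^2/6}.$$

Substituting this bound in (5) gives the main theorem.

**Theorem 1 (Proposition 3 of [CL]).** *Suppose Assumptions 1 and 2 hold and $f$ is not constant. Fix $b,m>0$. For $0<t_0\le b\epsilon^2$, put*
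$$\zeta=t_0^6\epsilon^4,\qquad R=\sqrt{d+\log(1/\zeta)},\qquad L=L_f+5,\qquad K=(1+2\alpha)^{3d}\zeta^{-3c}\eta(R,\zeta),$$
$$N_*=4^LK^4t_0^{-6}\epsilon^{-4}=2^{2L_f+10}(1+2\alpha)^{12d}\,t_0^{-6-72c}\,\epsilon^{-4-48c}\,\eta(R,\zeta)^4.$$
*Use any time grid with*
$$T\ge\log(S\sqrt d/\epsilon),\qquad\kappa\le\epsilon^2/(dT).\tag{6}$$
*If $\epsilon$ is small enough and $N/\log^3N\ge t_0^3N_*$, then*
$$\mathrm{TV}(p_0,\widehat p)\le C\epsilon\quad\text{with probability at least }1-N^{-m}.$$
*In particular, $N\ge N_*$ suffices when $\eta(R,\zeta)$ is at most polynomial in $R/\zeta$. This can always be arranged by choosing networks of smaller path norm in Assumption 2.*

The statement compares with the printed one as follows.

- **Sample size.** The threshold in [CL] is the maximum of $N_*$ and a second quantity, with logarithmic factors suppressed. Their stopping condition is the case $b=M_\beta(f)^{-2}$, where $M_\beta(f)=\int\|\nabla f(x/(1-2\beta))\|^2\gamma(dx)$. For constant $f$ this is undefined, but our proof applies with $1+\eta$ in place of $\eta$.
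- **Sampler parameters.** The values of $T$, $M$ and $\kappa$ in [CL] are misprinted. For instance, $M$ steps of size $O(1/M)$ cannot cover $[t_0,T]$ as $T\to\infty$. Their proof needs the initialization and discretization terms of Benton et al. (2024) to be $O(\epsilon^2)$. Condition (6) expresses this, with $S$ accounting for the scale of the data.
- **Small $\epsilon$.** This is also assumed in [CL], in their Lemma 6 and Proposition 7. Appendix E.3 shows that it cannot be dropped. The bound (5) has no such restriction.

### 3.2 Examples

**Infinite-width networks.** When $f$ is Lipschitz, Gaussian concentration allows a clipping interval whose length does not depend on $d$.

**Proposition 4 (Barron targets).** *Let $f(x)=\int\lambda(w\cdot x+b)^+\,d\mu$, where $\mu$ is a probability measure on the triples $(\lambda,w,b)$. Suppose $\int|\lambda|(\|w\|_1+|b|)\,d\mu\le B$, where $B\ge1$. For each $\nu>0$ there are $C_1,C_2$, depending only on $B$ and $\nu$, such that the following holds for all $d$ and all $\epsilon\le\frac13$. Take*
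$$L=4,\quad K=C_1\sqrt d\,\epsilon^{-\nu/4},\quad t_0=\epsilon^2/B^2,\quad T\ge\log(B\sqrt d/\epsilon),\quad\kappa\le\epsilon^2/(B^2+dT).$$
*If $N/r^3\ge C_2\,d^4\epsilon^{-8-\nu}$, then $\mathrm{TV}(p_0,\widehat p)\le C\epsilon$ with probability at least $1-\delta$.*

The corresponding exponent in Proposition 4 of [CL] exceeds $16$.

**Gaussian mixtures.** The lower bound in Assumption 1 excludes mixtures of narrow Gaussians. It can be removed.

**Proposition 5 (No lower growth bound).** *Suppose Assumption 2 holds, $f$ is $C^1$ with polynomially growing gradient, and $f(x)\le\|x\|^2/5$ for large $\|x\|$. Fix $m>0$, put $\eta=\eta(\sqrt{13\log(1/\epsilon)},\epsilon^2)$, and take $L=L_f+3$, $K=\epsilon^{-15}(1+\eta)$, $t_0=\epsilon^2$ and a grid satisfying (6). For small $\epsilon$, the conclusion of Theorem 1 holds if $N/\log^3N\ge\epsilon^{-69}(1+\eta)^4$.*

*For a mixture of two isotropic Gaussians with any variances in $(0,\frac53)$, these hypotheses hold with $\eta=O(\log(1/\epsilon))$.*

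## 4 Conclusion

The theorem of Cole and Lu rests on two facts. Bounded network tilts of the Gaussian have network scores, and these scores are stable in relative entropy. We have not optimized the exponents. Under Assumption 1 alone, the factor $e^{3\omega}$ in (4) can still be exponential in $d$. It would be interesting to know the best dependence on $\omega$ at fixed depth.

## References

- A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
- J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11, 1965.
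- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.
- N. Boffi, A. Jacot, S. Tu and I. Ziemann. Shallow diffusion networks provably learn hidden low-dimensional structure. arXiv:2410.11275, 2024.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CL] F. Cole and Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. *ICLR*, 2024. arXiv:2402.08082.
- G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.
- W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.
- J. Fan, Y. Gu and X. Li. Optimal estimation of a factorizable density using diffusion models with ReLU neural networks. arXiv:2510.03994, 2025.
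- G. Fu and W. S. Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. *NeurIPS*, 2025.
- M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Lee, J. Lu and Y. Tan. Convergence of score-based generative modeling for general data distributions. *ALT*, 2023. arXiv:2209.12381.
- F. Liu, Y. Yang and W. Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- K. Oko, S. Akiyama and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
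- G. Reeves and H. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

# Appendix

## A Properties of the score function and the forward process

For $F\in\{f,g\}$, let $\mu_x^F(du)\propto e^{F(ax+\sigma u)}\gamma(du)$, and let $m_F(x)$ be the mean of this probability measure. The next formula is equivalent to Lemma 1 of [CL].

**Lemma 3.** *Let $U=\sigma X_0-a\xi$. The pair $(X_t,U)$ has density $Ae^{f(ax+\sigma u)}$ with respect to $\gamma\otimes\gamma$, and*
$$\nabla\log p_t(x)=-x+\frac a\sigma\,m_f(x).$$
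*The analogous statements hold for $q$ and $g$.*

*Proof.* The map $(X_0,\xi)\mapsto(X_t,U)$ is orthogonal, so it preserves $\gamma\otimes\gamma$. Its inverse is given by $X_0=aX_t+\sigma U$ and $\xi=\sigma X_t-aU$. The first identity gives the density, so $U$ has conditional law $\mu_x^f$ given $X_t=x$. Substitute the second identity in (2). ∎

**Lemma 4.** $\mathbb E\|m_f(X_t)-m_g(X_t)\|^2\le C(1+\omega)D$.

*Proof.* Fix $x$ and a unit vector $\theta$. Since $\mu_x^g\le e^\omega\gamma$, we have $\int e^{(\theta\cdot u)^2/4}d\mu_x^g\le\sqrt2\,e^\omega$. Jensen's inequality then gives
$$\int e^{(\theta\cdot u)^2/(4+8\omega)}d\mu_x^g\le(\sqrt2\,e^\omega)^{1/(1+2\omega)}\le2.$$
A random variable with $\mathbb Ee^{Z^2/v}\le2$ satisfies $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le Cv\lambda^2$ for all real $\lambda$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). The entropy inequality $\int F\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^Fd\nu$ therefore yields
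$$\lambda\,\theta\cdot\big(m_f(x)-m_g(x)\big)\le\mathrm{KL}(\mu_x^f\|\mu_x^g)+C(1+\omega)\lambda^2.$$
Optimizing over $\theta$ and $\lambda$ gives
$$\|m_f(x)-m_g(x)\|^2\le C(1+\omega)\,\mathrm{KL}(\mu_x^f\|\mu_x^g).$$
The relative entropy between the laws of $(X_t,U)$ under $p_0$ and under $q$ equals $\mathrm{KL}(p_0\otimes\gamma\,\|\,q\otimes\gamma)=D$. By the chain rule, $\int\mathrm{KL}(\mu_x^f\|\mu_x^g)\,p_t(x)\,dx\le D$. ∎

**Lemma 5.** *The distance $\mathrm{TV}(p_0,p_t)$ is at most $\sqrt{tI}$, and is $o(\sqrt t)$ as $t\to0$.*

*Proof.* Let $\varrho=Ae^f$, let $(Z,Z')\sim\gamma\otimes\gamma$, and put
$$W_\theta=\frac d{d\theta}\varrho(Z\cos\theta+Z'\sin\theta).$$
Thus $W_\theta$ is $W_0=\nabla\varrho(Z)\cdot Z'$ evaluated at a rotation of $(Z,Z')$. Let $\vartheta=\arccos e^{-t}\le\sqrt{2t}$. By Lemma 3,
$$2\,\mathrm{TV}(p_0,p_t)=\mathbb E\big|\mathbb E[\varrho(aZ+\sigma Z')-\varrho(Z)\mid Z]\big|\le\int_0^\vartheta\mathbb E\big|\mathbb E[W_\theta\mid Z]\big|\,d\theta.$$
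By rotation invariance the integrand is at most $\mathbb E|W_0|\le\sqrt I$. Since $\mathbb E[W_0\mid Z]=0$, it is also at most $\mathbb E|W_\theta-W_0|$. This tends to zero with $\theta$, because rotations act continuously on $L^1(\gamma\otimes\gamma)$. ∎

## B Overview of the proof

The table shows what replaces each part of the original argument.

| Step | In [CL] | Here |
|---|---|---|
| Network for the score | Truncated integrals, chaining, product and quotient networks | Identity (1) |
| Error in $L^2(p_t)$ | Error propagation through a ratio, tails of $p_t$, fourth moment of the score | Lemmas 2 and 4 |
| Generalization | Truncated risks, pathwise large deviations, vector contraction | Scalar contraction (Lemma 6) |
| Sampler | Theorem 1 of Benton et al. (2024) | A telescoping sum (Lemma 7) |
| Early stopping | Fokker–Planck computation | A rotation (Lemma 5) |

## C Proofs for approximation

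*Proof of Proposition 1.* The error bound follows from Lemmas 3 and 4, since $a^2/\sigma^2=1/(e^{2t}-1)$.

By Lemma 3, $\nabla\log q_t=s_\phi$ with $\phi(x)=ax+\sigma m_g(x)$, and $m_g$ is the expression in (1). We apply Lemma 1 to its right side, from the inside out. Clipping gives $g\in\mathcal C_{L_f+1}(2\eta)$. Hence, as functions of $x$,
$$\begin{aligned}
g(ax+\sigma v)-g(ax+\sigma u)&\in\mathcal C_{L_f+1}\big(2\eta(2+\|u\|+\|v\|)\big),\\
Q_u(x):=\int e^{g(ax+\sigma v)-g(ax+\sigma u)}\gamma(dv)&\in\mathcal C_{L_f+2}\big(4e^\omega\eta(2+\|u\|+\sqrt d)\big),\\
1/Q_u(x)&\in\mathcal C_{L_f+3}\big(8e^{3\omega}\eta(2+\|u\|+\sqrt d)\big),\\
m_g(x)_j=\int\frac{u_j}{Q_u(x)}\,\gamma(du)&\in\mathcal C_{L_f+3}\big(32\sqrt d\,e^{3\omega}\eta\big).
\end{aligned}$$
The second line uses that $e^z$ is $e^\omega$-Lipschitz on $[-\omega,\omega]$. The third uses that $1/z$ is $e^{2\omega}$-Lipschitz on $[e^{-\omega},e^\omega]$.

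After padding to depth $L$ and adding $ax_j$, each $\phi_j$ lies in $\mathcal C_L(K)$ by (4). Finally, $\|\phi(0)\|\le e^\omega\sqrt d<K$. ∎

*Proof of Lemma 2.* Let $\Phi(z)=e^z-1-z\ge0$. Since $\log y\le y-1$,
$$D=\int(f-g)\,dp_0+\log\int e^{g-f}dp_0\le\int\Phi(g-f)\,dp_0.\tag{7}$$
On $B_R$ the function $f$ takes values in the clipping interval. Hence $|g-f|\le R\zeta\le1$ there, and $\Phi(g-f)\le R^2\zeta^2$. Outside $B_R$,
$$e^f\Phi(g-f)\le e^g+e^f(f-g)^+\le e^{\beta\|x\|^2}\big(1+(\alpha+\beta)\|x\|^2\big)\le10\,e^{\|x\|^2/4}.$$
It remains to note that
$$\int_{\|x\|>R}e^{\|x\|^2/4}d\gamma\le e^{-R^2/6}\int e^{5\|x\|^2/12}d\gamma=6^{d/2}e^{-R^2/6}.\qquad∎$$

## D Generalization error of the score estimate

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs. For bounded $V\subset\mathbb R^N$, put
$$\mathrm{Rad}(V)=\Big\|\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|\Big\|_{L^r}.$$
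This functional is subadditive, and is unchanged on passing to the closed absolutely convex hull. We use three standard inequalities (Ledoux and Talagrand, 1991, Section 4.1, Theorem 4.12 and Lemma 6.3).

- *Khintchine.* $\mathrm{Rad}(\{v\})\le\sqrt r\,\|v\|$.
- *Contraction.* Applying a $\Lambda$-Lipschitz function that vanishes at $0$ to every coordinate multiplies $\mathrm{Rad}$ by at most $2\Lambda$.
- *Symmetrization.* For independent $Z_i$, the $L^r$ norm of $\sup_F|\sum_i(F(Z_i)-\mathbb EF(Z_i))|$ is at most twice that of $\sup_F|\sum_i\varepsilon_iF(Z_i)|$.

**Lemma 6.** *Let $\Delta_t=\sup_{s\in\mathcal S_t(L,K)}|\widehat{\mathcal R}_t(s)-\mathcal R_t(s)|$. Then $\|\Delta_t\|_{L^r}\le CG/t^2$.*

*Proof.* We have $\ell_t(s_\phi,x)=a^2\sigma^{-4}\,\mathbb E_\xi\|\phi(ax+\sigma\xi)-x\|^2$ and $a^2\sigma^{-4}\le1/(4t^2)$. Let $Y^i=aX^i+\sigma\xi^i$, with independent $\xi^i\sim\gamma$. Jensen's inequality and symmetrization give
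$$\|\Delta_t\|_{L^r}\le\frac1{2Nt^2}\sum_{j=1}^d\Big\|\sup_\phi\Big|\sum_i\varepsilon_i\big(\phi_j(Y^i)-X^i_j\big)^2\Big|\Big\|_{L^r}.\tag{8}$$
Condition on all $X^i$ and $Y^i$. Put $\rho=\max_i\max(1,\|X^i\|_\infty,\|Y^i\|_\infty)$ and $u=\rho\sqrt{rN}$.

Call a scalar network a *unit network* if each block has norm at most one when its biases are ignored. In depth $0$, take the affine functions with $\|w\|_1\le1$. Let $V_l$ be the set of vectors $(\psi(Y^i)-\psi(0))_{i\le N}$, where $\psi$ is a unit network of depth $l$. Their entries lie in $[-\rho,\rho]$. Khintchine's inequality, applied to each of the $d$ coordinates, gives $\mathrm{Rad}(V_0)\le d^{1/r}u\le3u$.

Up to an additive constant, a unit network of depth $l+1$ is an absolutely convex combination of positive parts of unit networks of depth $l$. So $V_{l+1}$ lies in the absolutely convex hull of the vectors
$$\big((v_i+b)^+-b^+\big)_{i\le N},\qquad v\in V_l,\ b\in\mathbb R.$$
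Clipping $b$ to $[-\rho,\rho]$ does not change such a vector. Contraction therefore gives $\mathrm{Rad}(V_{l+1})\le2(\mathrm{Rad}(V_l)+u)+u$, and by induction
$$\mathrm{Rad}(V_L)+3u\le6\cdot2^Lu.$$

After rescaling its blocks, $\phi_j/K$ is a limit of unit networks. The residuals in (8) thus have the form $Kv_i+\phi_j(0)-X_j^i$ with $v\in\overline{V_L}$. They are bounded by $3K\rho$, and the set of residual vectors has $\mathrm{Rad}$ at most $K(\mathrm{Rad}(V_L)+2u)\le6\cdot2^LKu$. By contraction, the set of squared residual vectors has $\mathrm{Rad}$ at most $72\cdot2^LK^2\rho^2\sqrt{rN}$.

Finally, $\rho$ is a maximum of at most $3dN$ variables, each with $L^{2r}$ norm at most $2S\sqrt{2r}$. Hence $\|\rho^2\|_{L^r}\le(3dN)^{1/r}\,8S^2r\le8eS^2r$. Substituting in (8) proves the lemma. ∎

*Proof of Proposition 2.* By Proposition 1, $\nabla\log q_t$ is a competitor in the minimization. Therefore
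$$\mathcal E_t(\widehat s_t)\le\mathcal E_t(\nabla\log q_t)+2\Delta_t\le\frac{C(1+\omega)D}{e^{2t}-1}+2\Delta_t.\tag{9}$$
Apply Lemma 6 and Markov's inequality, in the form $\mathbb P(Z>e\|Z\|_{L^r})\le e^{-r}\le\delta$. ∎

## E Distribution estimation and proofs for the examples

### E.1 The general case

Let $H(t)=-\int p_t\log p_t$ and $J(t)=\int\|\nabla\log p_t\|^2p_t$. For data with finite second moment and finite Fisher information, de Bruijn's identity and the Blachman–Stam inequality (Stam, 1959; Blachman, 1965) state that
$$H'(t)=J(t)-d\quad(t>0),\qquad J(t+h)\le e^{-2h}J(t)+(1-e^{-2h})d\quad(t,h\ge0).$$
It follows that $J(t)-2dt$ is nonincreasing and that $J(t)\le e^{-2t}J(0)+d$. Integration by parts gives $J(0)=I+2d-\mathbb E\|X_0\|^2\le I+2d$.

**Lemma 7.** *If $T\ge1$ and $\kappa\le1$, then for any fields $s_k\in L^2(p_{t_k})$,*
$$\mathrm{KL}(p_{t_0}\|\widehat p)\le2dS^2e^{-2T}+7\kappa(I+dT)+2\sum_kh_k\,\mathcal E_{t_k}(s_k).$$

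*Proof.* Compare the Markov chain $X_{t_M},\dots,X_{t_0}$ with the chain (3). By data processing and the chain rule, $\mathrm{KL}(p_{t_0}\|\widehat p)\le\mathrm{KL}(p_T\|\gamma)+\sum_k\Gamma_k$, where $\Gamma_k$ is the mean relative entropy between the two transition kernels at step $k$. By convexity,
$$\mathrm{KL}(p_T\|\gamma)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_T\mid X_0)\,\|\,\gamma\big)\le\tfrac12e^{-2T}(\mathbb E\|X_0\|^2+d)\le2dS^2e^{-2T}.$$

Fix $k$, and write $t=t_k$, $h=h_k$, $v=e^{2h}-1$, $s^*=\nabla\log p_t$ and $b=2(e^h-1)s_k$. Let $\varphi_v$ be the centered Gaussian density with variance $v$ in each coordinate. The two kernels from $y$ to $x$ are
$$\frac{p_{t-h}(x)}{p_t(y)}\,e^{hd}\,\varphi_v(x-e^hy)\qquad\text{and}\qquad\varphi_v\big(x-e^hy-b(y)\big).$$
Tweedie's formula for this step gives $\mathbb E[X_{t-h}-e^hX_t\mid X_t]=e^{-h}v\,s^*(X_t)$. Taking the expected logarithm of the ratio of the kernels and completing the square, we get
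$$\Gamma_k=H(t)-H(t-h)+hd-\frac{1-e^{-2h}}2J(t)+\frac1{2v}\,\mathbb E\|(b-e^{-h}v\,s^*)(X_t)\|^2.$$
The last term equals
$$\tfrac12\tanh(h/2)\;\mathbb E\big\|\big(2(s_k-s^*)+(1-e^{-h})s^*\big)(X_t)\big\|^2\le2h\,\mathcal E_t(s_k)+\tfrac12h^3J(t).$$
By de Bruijn's identity and $1-e^{-2h}\ge2h-2h^2$,
$$\Gamma_k\le\int_{t-h}^t\big(J(\tau)-J(t)\big)\,d\tau+\tfrac32h^2J(t)+2h\,\mathcal E_t(s_k).$$

The integral is at most $\kappa$ times the decrease of $J(\tau)-2d\tau$ over the step. These decreases telescope, so the integrals sum to at most $\kappa(J(0)+2dT)$. Also $\sum_kh_k^2J(t_k)\le\kappa(J(0)/2+dT)$. Now use $J(0)\le I+2d$. ∎

*Proof of Proposition 3.* For each training sample, insert (9) in Lemma 7. Comparison with integrals gives
$$\sum_k\frac{h_k}{e^{2t_k}-1}\le\frac12\log\frac1{t_0},\qquad\sum_k\frac{h_k}{t_k^2}\le\frac1{t_0}.$$
By Lemma 6 and Minkowski's inequality, $\|\sum_kh_k\Delta_{t_k}\|_{L^r}\le CG/t_0$. Markov's inequality and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ now give (5). The last assertion is Lemma 5. ∎

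*Proof of Theorem 1.* Let $\epsilon\to0$. All estimates below are uniform in $t_0\le b\epsilon^2$. Since $R\to\infty$ and $R\zeta\to0$, Lemma 2 applies. It gives
$$\omega=O(\log(1/t_0)),\qquad e^{3\omega}=O(\zeta^{-3c/4}),\qquad D=O(\zeta^{1/6})=O(t_0\epsilon^{2/3}).$$
The approximating networks are $\eta(R,\zeta)$-Lipschitz and converge to the nonconstant function $f$. So $\eta(R,\zeta)$ is bounded away from zero, and (4) holds for small $\epsilon$.

Apply Proposition 3 with $\delta=N^{-m}$. Once $T\ge I$, the first two terms in the bracket of (5) sum to at most $3\epsilon^2$ by (6). The other two are
$$O\big(\epsilon^{2/3}t_0\log^2(1/t_0)\big)=o(\epsilon^2)$$
and
$$O\Big(2^LK^2t_0^{-1}\sqrt{\log^3N/N}\Big)=O(t_0^{1/2}\epsilon^2)=o(\epsilon^2).$$
Since $\mathrm{TV}(p_0,p_{t_0})=o(\epsilon)$, the triangle inequality gives $\mathrm{TV}(p_0,\widehat p)\le C\epsilon$.

If $\eta$ is polynomially bounded, then $\log N_*\le1/t_0$ for small $\epsilon$. In that case $N\ge N_*$ implies $N/\log^3N\ge t_0^3N_*$. Appendix F.2 shows that such networks always exist. ∎

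### E.2 The examples

*Proof of Proposition 4.* By Lemma 1, $f\in\mathcal C_1(B)$, so we may take $\psi=f$. The function $F=f-\int f\,d\gamma$ is $B$-Lipschitz, and $p_0\le e^F\gamma$ by Jensen's inequality.

Gaussian concentration states that $\int e^{F_0}d\gamma\le e^{\Lambda^2/2}$ for every $\Lambda$-Lipschitz $F_0$ of mean zero (Boucheron et al., 2013, Theorem 5.5). It gives $\mathbb Ee^{\lambda X_{0,j}}\le e^{(B+|\lambda|)^2/2}$, so we may take $S\le CB$. Also $I\le B^2$.

Clip $f$ to the interval of half-length $w$ centered at $\int f\,d\gamma$. Then $e^F\Phi(g-f)$ vanishes where $|F|\le w$, and is at most $1+e^{2F}$ elsewhere. By (7), Cauchy–Schwarz and concentration,
$$D\le\gamma(|F|>w)^{1/2}\,(1+e^{4B^2})\le3\,e^{4B^2-w^2/(4B^2)}.$$
Choose $w=4B^2+2B\sqrt{3\log(B/\epsilon)}$, so that $D\le3(\epsilon/B)^3$. With $\omega=2w$, we get $(1+\omega)D\log(1/t_0)\le C\epsilon^2$.

Moreover, $e^{3\omega}\epsilon^{\nu/4}$ is bounded in terms of $B$ and $\nu$, so (4) holds for a suitable $C_1$. For a suitable $C_2$, the condition on $N$ gives $G/t_0\le\epsilon^2$. Apply Proposition 3. ∎

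*Proof of Proposition 5.* Repeat the proof of Lemma 2 with $\alpha=\frac16$, $\beta=\frac15$, $R^2=13\log(1/\epsilon)$ and $\zeta=\epsilon^2$. The only new case is a point of $B_R$ at which $f<-R^2/6$. There $f\le g\le1-R^2/6$, so $e^f\Phi(g-f)\le e^{1-R^2/6}$. Hence $D=O(\epsilon^{13/6})$ and $e^{3\omega}=\epsilon^{-14.3}$. Thus (4) holds for small $\epsilon$, and $G/t_0=O(\epsilon^{5/2})$ with $\delta=N^{-m}$. Proposition 3 gives the first claim.

For the mixture, $f=Q_1+\log(1+e^{Q_2-Q_1})$, where each $Q_i$ is a sum of one-variable quadratics with leading coefficients below $\frac15$. The growth conditions follow. On $B_R$, piecewise linear interpolation approximates each $Q_i$ to any accuracy with path norm $O(R^2)$. The function $\log(1+e^z)$ is monotone, convex and $1$-Lipschitz. Lemma 1 therefore gives Assumption 2 with $L_f=2$ and $\eta=O(R^2)$. ∎

### E.3 Why $\epsilon$ must be small in Theorem 1

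The theorem cannot hold for all $\epsilon$, even with constants polynomial in $d$. Take $d$ large, $\alpha=\beta=1/d$ and $r_f=\sqrt d$. Choose a smooth cutoff $\chi:\mathbb R^d\to[0,1]$, even in each coordinate, which vanishes if $\|x\|^2\le d+\sqrt d$ or $\min_j|x_j|\le d^{-2}$. We can arrange that $\|\nabla\chi\|\le\mathrm{poly}(d)$ and $\int\chi\,d\gamma\ge1/C$. For an odd map $\tau:\{\pm1\}^d\to\{\pm1\}$, put
$$e^{f(x)}=1+\tfrac12\,\tau(\operatorname{sign}x)\,\chi(x).$$
Assumption 1 holds, with $A=1$ and $M_\beta(f)\le\mathrm{poly}(d)$.

Let $\epsilon$ and $t_0$ be fixed negative powers of $d$. Both radii in the threshold of [CL] then have square $d+O(\log d)$. Since $f$ vanishes on these balls, the threshold is at most polynomial in $d$.

Now choose $\tau$ uniformly at random. A sample of polynomial size misses almost all pairs of opposite orthants, and the signs on the missed pairs remain independent and uniform given the sample. Every estimator therefore has expected total variation error at least $1/C$.

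## F Background on neural networks

### F.1 Proof of Lemma 1

Biases outside the first block do not affect the path norm. To see this, multiply the outputs of blocks $1,\dots,L-1$ by $\lambda$ and divide the input weights of blocks $2,\dots,L$ by $\lambda$. The function is unchanged, and the contribution of those biases to the product vanishes as $\lambda\downarrow0$. We therefore ignore them.

By a further rescaling, every block but the last has norm at most one, and the last block carries the whole product. Placing such networks side by side shows that the path norm is subadditive at fixed depth. It also shows that the path norm of a vector network is the largest path norm of its components. This gives the rules for finite linear combinations and for stacking.

For an average, the strong law of large numbers provides $u_1,u_2,\dots$ such that $\frac1n\sum_{i\le n}K_{u_i}\to\int K_u\,d\mu$ and $\frac1n\sum_{i\le n}\psi_{u_i}\to\int\psi_u\,d\mu$ at all rational points. The finite averages are uniformly Lipschitz, so they converge locally uniformly. Multiplying them by factors that tend to one puts them in $\mathcal C_L(\int K_u\,d\mu)$.

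A shift changes only the first block, and $\|aw\|_1+|b+w\cdot v|\le(1+\|v\|)(\|w\|_1+|b|)$.

Composition with $z\mapsto\lambda_0+\sum_{i\ge1}\lambda_i(z-z_i)^+$ adds one block and multiplies the path norm by at most $\sum_{i\ge1}|\lambda_i|$. For clipping, this sum is $2$. For a piecewise linear interpolant of $F$ it is at most $2\Lambda$, because the slopes are monotone, of one sign, and bounded by $\Lambda$ in absolute value. Passing to limits proves rule 3.

To pad, carry $z^+$ and $(-z)^+$ through the extra blocks and subtract them in the last one. This costs a factor of $2$. The same construction represents $x_j$. ∎

### F.2 Polynomial path norms are always available

Fix $f$ satisfying Assumption 1, and let $R\ge1\ge\zeta$. The polynomials below may depend on $f$ and $d$.

Cutting off and mollifying $f$ gives a smooth function $F$, supported in $B_{R+3}$ and within $\zeta/2$ of $f$ on $B_R$, whose derivatives up to order $d+3$ are bounded by $\mathrm{poly}(R/\zeta)$. Its Fourier transform therefore satisfies
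$$\int(1+\|w\|)^2|\widehat F(w)|\,dw\le\mathrm{poly}(R/\zeta).$$

By piecewise linear interpolation, each function $\cos(w\cdot x+b)$ agrees on $B_R$ with a member of $\mathcal C_1(C(1+R\|w\|_1)^2)$. Fourier inversion and the rule for averages then give a network of path norm $\mathrm{poly}(R/\zeta)$ within $R\zeta$ of $f$ on $B_R$. Pad it to depth $L_f$, and use it in Assumption 2 whenever the given network has a larger path norm. This can only decrease $N_*$.
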